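\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hau}{\mathcal{H}^1}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}

\title{An Entropy Criterion for Existence and Strong Solutions in the Inverse-Square Brachistochrone Problem with Infinitely Many Masses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the brachistochrone problem in the inverse-square field of a bounded system of finitely or countably many point masses $m_i$ in $\R^3$ with finite total mass. The masses may be dense in a region. We show that the problem is governed by the entropy $H=\sum_i m_i\log(e+1/m_i)$. If $H$ is finite then, wherever the masses are placed, every point that can be reached in finite time is reached by a time optimal curve. Moreover, for almost every reachable point below the level of release, each optimal curve ends with a classical solution of the Euler-Lagrange equations. If $H$ is infinite, each of these two statements fails for some placement. The main step is a volume bound, in a weak field, for the endpoints of optimal curves that are not classical on a final stretch. The bound is linear in the entropy and does not depend on the number or arrangement of the masses.
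\end{abstract}

\section{Introduction}
Johann Bernoulli's problem of quickest descent has a very regular answer in a uniform field. A fastest curve exists, it solves a differential equation, and the solutions issuing from the point of release fill the region below it. Part of this picture is lost in the field of a point mass. Smooth solutions of the Euler-Lagrange equations never enter a ``forbidden'' sector behind the mass \cite{Parnovsky,Tee,GNU}. Grimm and Gemmer \cite{GG} filled this sector with weak solutions that turn a corner at the mass. They left open the existence of a minimizer. For several masses they conjectured that weak solutions form a network of strong solutions joined at the singularities, and they asked what selects one kind of solution over the other.

Finitely many singularities can be examined one at a time. In that spirit, Ghimenti \cite{Ghimenti} developed a variational theory of geodesics on manifolds with finitely many vertices and applied it to brachistochrones. Such an analysis gives no control as the number of masses grows. Once the masses are dense in a region, the potential is unbounded on every open subset of that region. The Lagrangian is then upper rather than lower semicontinuous in position, which is the wrong direction for the direct method. There is also no neighborhood of a curve in which the usual derivation of the Euler-Lagrange equations can be carried out. General regularity theory does not help, since Tonelli's partial regularity theorem already fails for continuous Lagrangians \cite{GP}.

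In this paper we determine exactly which summable families of masses have, for every bounded placement in $\R^3$, the following two properties. The first is that minimizers exist whenever the endpoint can be reached in finite time. The second is that almost every reachable point below the level of release is approached along a strong solution. Each property is equivalent to
\[
\sum_i m_i\log\Big(e+\frac1{m_i}\Big)<\infty ;
\]
see Theorem \ref{thm:main}. The sum has a simple heuristic meaning. Passing through a small mass $m$ saves a time of order $m\log(1/m)$, while a detour of width $b$ costs a time of order $b^2$. The mass should therefore capture optimal curves over a cross section of order $m\log(1/m)$, and the entropy is the total cross section. The difficulty is that optimal curves merge at the masses, so that a tiny cross section can carry the curves to a large set of endpoints. Proposition \ref{prop:shadow} shows that in a weak field the heuristic bound is nevertheless correct for every arrangement.

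Several ingredients have classical sources. Logarithmic factors of this kind occur in the estimate of Macintyre and Fuchs \cite{MF} for sums of reciprocal distances, and in the lemma of Stein and Weiss \cite{SW} on sums of weak $L^1$ functions. Our existence proof follows the density proof of Go\l\k{a}b's semicontinuity theorem. Proposition \ref{prop:cross} is a version, with errors, of Mather's crossing lemma \cite{Mather}. We compare two trajectories through a pointwise Lipschitz bound, as Crippa and De Lellis \cite{CD} do for Sobolev flows. That theory describes almost every point of phase space, whereas the optimal curves from one point of release may occupy a null set there. The new steps are a bound for the speed in terms of the arrival time (Proposition \ref{prop:speed}) and a covering argument in the space of optimal curves with a marked time (Section \ref{sec:count}).

Section 2 sets up the problem and states the theorem. Section 3 proves existence. Section 4 proves the volume bound and deduces the statement about strong solutions. Section 5 contains the counterexamples for infinite entropy, and Section 6 discusses what remains open.

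\section{Setting and governing equations}

\subsection{Time of flight}
Let $(m_i)$ be a finite or countable family of positive numbers with finite sum. Put
\[
h(m)=m\log(e+1/m),\qquad h_i=h(m_i),\qquad H=\sum_i h_i .
\]
We call $H$ the \emph{entropy}. The function $h$ is increasing, $h(m)\ge m$, and $h(\lambda m)\le\lambda h(m)$ for $\lambda\ge1$. A \emph{placement} is a bounded family of distinct points $x_i\in\R^3$. It defines the gravitational potential $-U$ and a measure $\nu$ by
\[
U(x)=\sum_i\frac{m_i}{|x-x_i|}\in(0,\infty],\qquad \nu=\sum_i h_i\,\delta_{x_i}.
\]
The function $U$ is lower semicontinuous.

A \emph{point of release} is a point $A$ with $U(A)<\infty$. In suitable units, a particle released from rest at $A$ has squared speed $W=U-U(A)$. Let $n=W^{-1/2}$ where $W>0$, with $n=0$ where $W=\infty$, and let $n=\infty$ where $W\le0$. The time of flight along an absolutely continuous curve $\alpha$ is
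\[
T[\alpha]=\int n(\alpha)\,|\dot\alpha|,\qquad\text{with }\infty\cdot0=0 .
\]
Finiteness of $T$ imposes the energy constraint at almost every point with respect to arc length. For one mass, and curves in a plane through it, this is the problem of \cite{GG}.

The \emph{value function} $u(B)$ is the infimum of $T$ over curves from $A$ to $B$. A \emph{brachistochrone} is a curve that attains a finite infimum. For every curve $\beta$ from $x$ to $y$,
\begin{equation}\label{eq:triangle}
u(y)\le u(x)+T[\beta].
\end{equation}
Hence the set $\Omega=\{W>0,\ u<\infty\}$ of reachable points below the level of release is open, and $u$ is locally Lipschitz on it.

Throughout, $D(x,r)$ is a closed ball and $D_R=D(0,R)$. Dots denote derivatives and primes do not.

\subsection{Strong arcs and the main theorem}
A \emph{strong arc} is a $C^2$ curve $\gamma$ on a nondegenerate compact interval such that
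\begin{equation}\label{eq:strong}
\sum_i\frac{m_i}{\dist(x_i,\gamma)^2}<\infty,\qquad |\dot\gamma|^2=W(\gamma)>0,\qquad
\frac{d}{dt}\,\frac{\dot\gamma}{W(\gamma)}=-\frac{\nabla W(\gamma)}{2W(\gamma)} .
\end{equation}
The first condition implies that $\gamma$ meets no mass, and that the series for $W$ and its termwise gradient $\nabla W$ converge absolutely and uniformly along $\gamma$. The last is the strong Euler-Lagrange equation with time of flight as the parameter. A curve \emph{ends with a strong arc} if some terminal piece of it is a strong arc after reparameterization.

\begin{theorem}\label{thm:main}
For a summable family of positive masses the following are equivalent.
\begin{enumerate}
\item[(a)] The entropy $H$ is finite.
\item[(b)] For every placement and every point of release, each $B$ with $u(B)<\infty$ is the endpoint of a brachistochrone.
\item[(c)] For every placement and every point of release, Lebesgue almost every $B\in\Omega$ is the endpoint of a brachistochrone that ends with a strong arc.
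\end{enumerate}
Moreover, if $H<\infty$, then for almost every $B\in\Omega$ all brachistochrones to $B$ end with a strong arc, and any two of them have a terminal arc in common.
\end{theorem}

\section{Existence of Brachistochrones for Finite Entropy}
In this section we assume $H<\infty$.

\subsection{Speed and arrival time}
A bound on $T$ does not bound length, because the speed is unbounded. We compensate for this by showing that the squared speed at a point is dominated by an integrable function of the optimal arrival time. Let $\phi(y)=\min\{y,y^{2/3}\}$. On any interval $J$ of length at most $L$, and for any $t_0$,
\begin{equation}\label{eq:phi}
\int_J\phi\Big(\frac{m}{|t-t_0|}\Big)dt\le 6m+2m\log_+(L/m)\le C_L\,h(m).
\end{equation}

\begin{prop}\label{prop:speed}
Suppose that $u(x)<\infty$, that $\Lambda\ge1$, and that $\Lambda W(y)\ge\max\{1,m_i/|y-x_i|\}$ for all $y$ on the segment from $x$ to $x_i$. Then
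\begin{equation}\label{eq:speed}
\frac{m_i}{|x-x_i|}\le\Lambda\,\phi\Big(\frac{m_i}{|u(x)-u(x_i)|}\Big).
\end{equation}
Furthermore, there is a locally integrable Borel function $F:\R\to[0,\infty]$ such that $U\le F\circ u$ on $\{u<\infty\}$.
\end{prop}

\begin{proof}
Let $d=|x-x_i|$. Applying Eq. (\ref{eq:triangle}) to the segment gives
\[
|u(x)-u(x_i)|\le\sqrt\Lambda\,\min\{d,\ d^{3/2}m_i^{-1/2}\},
\]
and Eq. (\ref{eq:speed}) follows.

Now take $\Lambda=1+U(A)$ and any $x$ with $u(x)<\infty$. The set $\{W\le1\}$ is closed and contains $A$. Let $y$ be a point of it nearest to $x$. A mass with $|x-x_i|\ge|x-y|$ satisfies $|y-x_i|\le2|x-x_i|$, so together these masses contribute at most $2U(y)\le2\Lambda$ to $U(x)$. For any other mass the segment from $x$ to $x_i$ lies in $\{W>1\}$, where $U\le\Lambda W$, and Eq. (\ref{eq:speed}) applies. By Eq. (\ref{eq:phi}) we can take
\[
F(t)=2\Lambda+\Lambda\sum_{u(x_i)<\infty}\phi\Big(\frac{m_i}{|t-u(x_i)|}\Big).\qedhere
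\]
\end{proof}

\subsection{Regular points}
We use two standard facts about the one-dimensional Hausdorff measure $\Hau$. The first is the density theorem \cite[Theorem 2.56]{AFP}: if $\lambda$ is a finite Borel measure and $\limsup_{r\to0}\lambda(D(x,r))/(2r)\ge c$ on a Borel set $S$, then $\lambda(S)\ge c\,\Hau(S)$. The second is Frostman's lemma \cite[Theorem 8.8]{Mattila}: a Borel set of positive $\Hau$ measure carries a nonzero finite measure $\omega$ with $\omega(D(x,r))\le r$ for all $x$ and $r$.

Call $x$ \emph{regular} if $U(x)<\infty$ and $\nu(D(x,r))=o(r)$ as $r\to0$. At such points we recover a substitute for the missing semicontinuity.

\begin{prop}\label{prop:regular}
$\Hau$-almost every point is regular. If $x$ is regular and $\delta>0$, then the set of $\rho\in(0,r)$ for which $U$ exceeds $U(x)+\delta$ somewhere on $\partial D(x,\rho)$ has measure $o(r)$.
\end{prop}

\begin{proof}
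The complement of the set of masses is $\nu$-null. By the density theorem, $\nu(D(x,r))=o(r)$ at $\Hau$-almost every $x$. Let $\omega$ be a measure as in Frostman's lemma. It has no atoms, and
\[
\sum_i\int_{|x-x_i|>m_i}\frac{m_i\,d\omega(x)}{|x-x_i|}\le C_\omega H,\qquad \sum_i\omega(D(x_i,m_i))<\infty .
\]
By the Borel-Cantelli lemma, $U<\infty$ holds $\omega$-almost everywhere. Hence $\Hau(\{U=\infty\})=0$.

Let $x$ be regular and put $\rho_i=|x-x_i|$. Choose $L>1$ with $U(x)/(L-1)<\delta/2$. On $\partial D(x,\rho)$, with $\rho<r<1$, we have
\[
U\le\frac{L}{L-1}\,U(x)+\psi(\rho),\qquad \psi(\rho)=\sum_{\rho_i\le Lr}\frac{m_i}{|\rho-\rho_i|}.
\]
By Eq. (\ref{eq:phi}), $\int_0^r\min\{1,\psi\}\,d\rho\le C\nu(D(x,Lr))=o(r)$. Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{Construction of a minimizer}
The idea is to pass to the limit in the images of a minimizing sequence and in their time measures. Proposition \ref{prop:regular} gives semicontinuity, and Proposition \ref{prop:speed} shows that the limit has finite length.

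\begin{prop}\label{prop:exist}
If $H<\infty$ and $u(B)<\infty$, there is a brachistochrone from $A$ to $B$. It can be chosen injective if $B\ne A$.
\end{prop}

\begin{proof}
Assume $B\neq A$, and let $\alpha_k$ be a minimizing sequence of curves of finite time. Fix a closed ball containing $A$, $B$ and all the masses. The nearest point projection onto this ball increases neither lengths nor distances to the masses, so it does not increase $T$. We can therefore assume that the $\alpha_k$ lie in the ball, and we parameterize them by arc length. Let $\lambda_k$ be the image of $n(\alpha_k)\,ds$ under $\alpha_k$. Along a subsequence, $\lambda_k$ converges weakly to a measure $\lambda$ of total mass $u(B)$, and the images of the $\alpha_k$ converge in the Hausdorff distance to a compact connected set $\Gamma$ containing $A$ and $B$.

Let $x\in\Gamma\setminus\{A,B\}$ be regular, and let $r$ be small. The curve $\alpha_k$ crosses every sphere $\partial D(x,\rho)$ with $\dist(x,\alpha_k)<\rho<r$ at least twice. Also $\lambda(D(x,r))\ge\limsup_k\lambda_k(D(x,r))$. Applying Proposition \ref{prop:regular} and then letting $\delta\to0$, we obtain
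\[
\liminf_{r\to0}\frac{\lambda(D(x,r))}{2r}\ge n(x).
\]
The density theorem, applied to subsets on which $n$ is nearly constant or infinite, gives
\begin{equation}\label{eq:golab}
n\,\Hau|_\Gamma\le\lambda .
\end{equation}
In particular $0<W<\infty$ at $\Hau$-almost every point of $\Gamma$.

Next, $v_k=u\circ\alpha_k$ is absolutely continuous, runs from $0$ to $u(B)$, and satisfies $|\dot v_k|\le n(\alpha_k)$. With $F_L=\min\{F,L\}$, Proposition \ref{prop:speed} gives
\begin{align*}
\int\min\{U,L\}\,d\lambda_k&\le\int F_L(v_k)\,\dot v_k\,ds+\int F_L(v_k)\,\big(n(\alpha_k)-\dot v_k\big)\,ds\\
&\le\int_0^{u(B)}F\,dt+L\,\big(T[\alpha_k]-u(B)\big).
\end{align*}
The function $\min\{U,L\}$ is lower semicontinuous. Letting $k\to\infty$ and then $L\to\infty$ shows that $\int U\,d\lambda<\infty$. By Eq. (\ref{eq:golab}), $\Hau(\Gamma)\le\int\sqrt U\,d\lambda<\infty$.

Any two points of a compact connected set of finite $\Hau$ measure are joined within it by an injective rectifiable curve \cite[Chapter 3]{Falconer}. Let $\alpha$ be such a curve from $A$ to $B$. Then $T[\alpha]\le\int_\Gamma n\,d\Hau\le u(B)$.
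\end{proof}

Along a brachistochrone we have $0<n<\infty$ almost everywhere with respect to arc length. It can therefore be parameterized by time of flight. The resulting curve $\gamma$ is absolutely continuous and satisfies
\begin{equation}\label{eq:calibrated}
u(\gamma(t))=t\ \text{ for all }t,\qquad |\dot\gamma(t)|^2=W(\gamma(t))\ \text{ for almost all }t .
\end{equation}

\begin{remark}
If $A$, $B$ and the masses lie in a plane, projection onto that plane does not increase $T$. So Proposition \ref{prop:exist} covers the planar problem, including the existence question of \cite{GG} on the disk. For finitely many masses, an injective minimizer meets each mass at most once and is a smooth solution of the Euler-Lagrange equations wherever $0<W<\infty$. This is the network anticipated in \cite{GG}.
\end{remark}

\section{Strong Solutions at Almost Every Endpoint}

\subsection{The weak field problem}\label{sec:weak}
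Near a regular point of $\Omega$ the problem rescales to the following one. Let $\eta>0$ be a small absolute constant. Masses $m_i$ of entropy $H$ lie at points $x_i\in D_{20}$. On $D_{20}$ the squared speed is
\[
W=\overline W+\sum_i\frac{m_i}{|x-x_i|},
\]
where $\overline W$ is a Borel function which is $C^2$ on $D_{10}$ and satisfies
\begin{equation}\label{eq:background}
\overline W\ge\tfrac12\ \text{ on }D_{20},\qquad |\overline W-1|+|\nabla\overline W|+|\nabla^2\overline W|\le\eta\ \text{ on }D_{10}.
\end{equation}
Let $u:D_{20}\to\R$ be any function satisfying Eq. (\ref{eq:triangle}) for curves in $D_{20}$. A \emph{ray} is an absolutely continuous curve $\gamma:[0,\tau]\to D_5$, with $1\le\tau\le2$, that satisfies Eq. (\ref{eq:calibrated}). Its \emph{endpoint} is $\gamma(\tau)$.

\begin{prop}\label{prop:shadow}
There are absolute constants $\eta>0$ and $C$ such that, in this setting, the endpoints of the rays that are not strong arcs on $[3/4,\tau]$ form a set of outer volume at most $CH$.
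\end{prop}

The proof occupies Sections \ref{sec:weak}--\ref{sec:count}. Before Section \ref{sec:count}, the constants $C$ do not depend on $\eta$. Since endpoints lie in $D_5$, we may assume that $H$ is small in terms of $\eta$, and in particular that $H\le\eta$.

Put $t_i=u(x_i)$. The function $u$ is $2$-Lipschitz, and Eq. (\ref{eq:speed}) holds with $\Lambda=2$ by the same proof. Thus every ray satisfies
\begin{equation}\label{eq:ray}
|\gamma(t)-x_i|\ge\tfrac12|t-t_i|,\qquad \int_0^\tau\frac{m_i\,dt}{|\gamma(t)-x_i|}\le Ch_i .
\end{equation}
In particular rays belong to the Sobolev space $W^{1,2}$ and have uniformly bounded length.

Let $G$ be the set of $a\in[0,1/2]$ such that
\begin{equation}\label{eq:goodtime}
\sum_i\frac{m_i}{|t_i-a|}\le\eta,\qquad \sum_{|t_i-a|\le s}h_i\le\eta^2s\quad\text{for all }s>0 .
\end{equation}
By Eq. (\ref{eq:phi}), the first condition fails on a set of measure at most $CH/\eta$. By the Hardy-Littlewood maximal inequality, the second fails on a set of measure at most $CH/\eta^2$. So we may assume $|G|\ge1/4$.

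A \emph{pair} $(\gamma,a)$ consists of a ray and a time $a\in G$. For a pair, put
\[
\sigma_i=t_i-a,\qquad b_i=\dist(x_i,\gamma([0,\tau])),\qquad
e_i=\begin{cases}b_i^2/\sigma_i,&\sigma_i>0,\\ \infty,&\sigma_i<0.\end{cases}
\]
Informally, $e_i$ is the cost of a detour to $x_i$ that begins at time $a$. We say that the pair is \emph{clear at level} $E>0$ if
\begin{gather}
\sum_i\frac{m_i}{e_i+E}\le\eta,\label{eq:clear1}\\
\sum_{e_i\le E',\ s\le\sigma_i\le2s}h_i\le\eta E'\qquad\text{for all }E'\ge E\text{ and }s>0.\label{eq:clear2}
\end{gather}
The first condition limits the tidal force on the ray. The second limits the time that can be saved by visiting masses. A pair that is clear at one level is clear at all higher levels, and every pair is clear at level $1$.

\subsection{An approximate Euler-Lagrange equation}
We compare a ray with the extremals of a softened field. Fix a smooth positive function $K$ on $\R^3$ with $K(x)\le1/|x|$ and with equality for $|x|\ge1$. Put
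\[
K_r(x)=r^{-1}K(x/r),\qquad W_r=\overline W+\sum_im_iK_r(x-x_i)\le W .
\]
Then $|\nabla^jK_r(x)|\le C(|x|+r)^{-1-j}$ for $j\le2$. For $j=0,1$ it follows that
\begin{equation}\label{eq:twopoint}
|\nabla^jK_r(x)-\nabla^jK_r(x')|\le C|x-x'|\,\big((|x|+r)^{-2-j}+(|x'|+r)^{-2-j}\big).
\end{equation}
Indeed, suppose $|x|\le|x'|$. If $|x-x'|\le(|x|+r)/2$, use the mean value theorem, and otherwise bound the two terms separately.

A \emph{window} for a pair $(\gamma,a)$ is a triple $(I,s,r)$ such that $I\subset[a+s/2,a+4s]\cap[0,\tau]$ is a nonempty compact interval, $0<r\le s/16$, and the pair is clear at level $r^2/s$. Necessarily $s\le4$. For a window define
\[
S_j(t)=\sum_i\frac{m_i}{(b_i+|t-t_i|+r)^j},\qquad f=\eta+S_2,\qquad g=\eta+S_3,
\]
and
\begin{equation}\label{eq:kappa}
\kappa=\eta s+\sum_{s/4\le\sigma_i\le8s}\frac{m_i}{e_i+r^2/s}+\sum_i\frac{m_i\,s}{(s+|\sigma_i|)^2}.
\end{equation}
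By Eqs. (\ref{eq:goodtime}) and (\ref{eq:clear1}), $\kappa\le C\eta$.

\begin{prop}\label{prop:window}
Let $(I,s,r)$ be a window for $(\gamma,a)$.
\begin{enumerate}
\item[(i)] If $t\in I$ and $|x-\gamma(t)|\le r$, then $|W_r(x)-1|\le C\eta$, $|\nabla W_r(x)|\le Cf(t)$ and $|\nabla^2W_r(x)|\le Cg(t)$. Also $f^2\le C\eta g$ and $r^2g\le C\eta$ on $I$.
\item[(ii)] $\int_I(f+sg)\,dt\le C\kappa$.
\item[(iii)] Let $\gamma'$ be any ray, and let $J$ be the set of times at which it is within $r$ of $\gamma(I)$. Then $\int_J(W-W_r)(\gamma')\,dt\le C\eta r^2/s$.
\end{enumerate}
\end{prop}

\begin{proof}
Call $i$ near if $s/4\le\sigma_i\le8s$, and far otherwise. For far $i$ and $t\in I$ we have $|t-t_i|\ge(s+|\sigma_i|)/C$. Such a mass contributes at most $Cm_i/|\sigma_i|$ to $S_1$, and at most $Cm_is/(s+|\sigma_i|)^2$ to $\int_I(S_2+sS_3)$. A near mass contributes to either quantity at most a constant times
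\[
\frac{m_i}{b_i+r}+\frac{m_is}{(b_i+r)^2}\le\frac{m_i}{s}+\frac{2m_is}{(b_i+r)^2}\le\frac{Cm_is}{(s+\sigma_i)^2}+\frac{Cm_i}{e_i+r^2/s}.
\]
This proves (ii) and shows that $S_1\le C\eta$ on $I$.

If $|x-\gamma(t)|\le r$, then $|x-x_i|+r\ge(b_i+|t-t_i|+r)/6$ by Eq. (\ref{eq:ray}). Together with $S_2^2\le S_1S_3$ and $r^2S_3\le S_1$, this gives (i).

A mass that contributes to the integral in (iii) is within $2r$ of $\gamma(t)$ for some $t\in I$. Then $|t-t_i|\le4r\le s/4$, so the mass is near and $e_i\le16r^2/s$. By five applications of Eq. (\ref{eq:clear2}), these masses have entropy at most $C\eta r^2/s$. Now apply Eq. (\ref{eq:ray}) to $\gamma'$.
\end{proof}

On a window we use the action
\[
\cS[\beta]=\frac12\int_I\Big(\frac{|\dot\beta|^2}{W_r(\beta)}+1\Big)dt\ \ge\ T[\beta].
\]
By Eq. (\ref{eq:triangle}), $\cS[\beta]$ is at least the increment of $u$ along $\beta$. Let $\gamma'$ be a ray defined on $I$ with $|\gamma'-\gamma|\le r$ there; the case $\gamma'=\gamma$ is allowed. Part (iii) gives
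\begin{equation}\label{eq:almostmin}
\cS[\gamma']\le|I|+C\eta r^2/s .
\end{equation}
Put $\beta=(\gamma+\gamma')/2$, and write $d\cS_\beta$ for the first variation at $\beta$. We claim that every $y\in W^{1,2}(I;\R^3)$ with $|\beta+y-\gamma|\le r$ satisfies
\begin{equation}\label{eq:taylor}
\Big|\cS[\beta+y]-\cS[\beta]-d\cS_\beta[y]-\frac12\int_I|\dot y|^2\Big|\le C\eta\Big(\int_I|\dot y|^2+\frac{r^2}{s}\Big).
\end{equation}
By (i) and Taylor's formula for $1/W_r$, the integrand on the left is bounded by
\[
C\big(gr^2|\dot\beta|^2+fr|\dot\beta||\dot y|+\eta|\dot y|^2\big)\le C\big(gr^2|\dot\beta|^2+\eta|\dot y|^2\big).
\]
Moreover $|\dot\beta|^2\le2+(W-W_r)(\gamma)+(W-W_r)(\gamma')$. Hence (ii), (iii) and the bound $r^2g\le C\eta$ give $\int_Igr^2|\dot\beta|^2\le C\eta r^2/s$, which proves the claim.

\begin{prop}\label{prop:EL}
Let $(I,s,r)$ be a window for $(\gamma,a)$ with $|I|\ge s/25$. There is a function $P:I\to\R^3$ such that
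\begin{equation}\label{eq:approxEL}
\dot P=-\tfrac12\nabla\log W_r(\gamma),\qquad |P|\le C,\qquad \int_I|\dot\gamma-W_r(\gamma)P|\,dt\le Cr .
\end{equation}
If a pair $(\gamma,a)$ is clear at every level, then $\gamma$ is a strong arc on $[3/4,\tau]$.
\end{prop}

\begin{proof}
Let $y$ vanish at both ends of $I$, with $\int_I|\dot y|^2\le r^2/(4s)$. Then $|y|\le r$ and $\cS[\gamma\pm y]\ge|I|$. By Eqs. (\ref{eq:almostmin}) and (\ref{eq:taylor}), $|d\cS_\gamma[y]|\le Cr^2/s$. Here
\[
d\cS_\gamma[y]=\int_I\Big(\frac{\dot\gamma\cdot\dot y}{W_r(\gamma)}+\xi\cdot y\Big)dt,\qquad
\xi=-\frac12\,\frac{W(\gamma)}{W_r(\gamma)}\,\nabla\log W_r(\gamma).
\]
By duality, $\xi$ has a primitive $P_0$ with $\|\dot\gamma/W_r(\gamma)-P_0\|_{L^2(I)}\le Cr/\sqrt s$. Part (i) of Proposition \ref{prop:window} gives $|\nabla W_r(\gamma)|\le C/r$, so by part (iii),
\[
\int_I|\xi+\tfrac12\nabla\log W_r(\gamma)|\,dt\le Cr/s .
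\]
Thus $-\frac12\nabla\log W_r(\gamma)$ has a primitive $P$ with $|P-P_0|\le Cr/s$, and the integral bound follows. Since $\int_I|\dot\gamma|\le Cs$, the mean of $|P|$ is bounded. The oscillation of $P$ is at most $C\int_If\le C$. This proves Eq. (\ref{eq:approxEL}).

Suppose the pair is clear at every level, and let $I=[3/4,\tau]$. Letting $E\to0$ in Eq. (\ref{eq:clear1}) gives $\sum_{\sigma_i\ge1/8}m_i/b_i^2\le8\eta$. By Eq. (\ref{eq:ray}), the other masses are at distance at least $1/16$ from $\gamma(I)$. So the first condition in Eq. (\ref{eq:strong}) holds. By dominated convergence, $W_r(\gamma)\to W(\gamma)$ and $\nabla W_r(\gamma)\to\nabla W(\gamma)$ uniformly on $I$ as $r\to0$. The triple $(I,1/2,r)$ is a window for all small $r$. Passing to the limit along a subsequence in Eq. (\ref{eq:approxEL}) gives
\begin{equation}\label{eq:system}
\dot\gamma=W(\gamma)P,\qquad \dot P=-\frac{\nabla W(\gamma)}{2W(\gamma)} .
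\end{equation}
Hence $\gamma$ and $P$ are $C^1$. Termwise differentiation shows that $W(\gamma)$ is $C^1$, and therefore $\gamma$ is $C^2$.
\end{proof}

\subsection{Rays that pass near a common point}
For $x\in D_{20}$ and $\rho>0$, let $\cP(x,\rho)$ be the set of pairs $(\gamma,a)$ such that the \emph{age} $\sigma=u(x)-a$ is positive, $\gamma$ passes within $\rho$ of $x$, and the pair is clear at level $\rho^2/\sigma$. For two rays $\gamma,\gamma'$ with final times $\tau,\tau'$ we write
\[
z=\gamma-\gamma',\qquad\tau_*=\min\{\tau,\tau'\}.
\]
Put $c_0=1/2000$.

We first show that no ray can cross a clear one at a large angle. Otherwise we could exchange their halves and save time by cutting the corners. It is essential that only one of the two rays is assumed to be clear.

\begin{prop}\label{prop:cross}
Let $(\gamma,a)\in\cP(x,\rho)$ have age $\sigma$, with $\rho\le c_0\sigma$. Let $\gamma'$ be any ray that passes within $\rho$ of $x$. Then there is a time $t\le\tau_*$ with $|t-u(x)|\le2\rho$ such that
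\[
|z|\le80\rho\quad\text{on }[t-d,t+d],\qquad d=\min\{\sigma/4,\ \tau_*-t\}.
\]
\end{prop}

\begin{proof}
Choose times $t^0,t^1$ at which $\gamma$ and $\gamma'$, respectively, are within $\rho$ of $x$. Both times are within $2\rho$ of $u(x)$. Let $t$ be the smaller one, and follow the ray with the larger time backwards to time $t$. Apply Proposition \ref{prop:window} to the window $(\{t^0\},\sigma,20\rho)$. As long as this ray stays in $D(\gamma(t^0),20\rho)$, the integral of its squared speed is at most $8\rho+C\eta\rho^2/\sigma\le9\rho$. It therefore travels at most $6\rho$ and never leaves that ball. Hence $|z(t)|\le b$, where $b=8\rho$.

Suppose the conclusion fails. Decrease $d$ until the maximum of $|z|$ on $I=[t-d,t+d]$ equals $r=10b$. Then $d>0$, and $(I,\sigma,r)$ is a window for $(\gamma,a)$. Let $w$ be the affine function with $w(t+d)=z(t+d)$ and $w(t-d)=\pm z(t-d)$, where the sign is chosen so that $w(t-d)\cdot w(t+d)\ge0$.

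Put $\beta=(\gamma+\gamma')/2$. Each of the curves $\beta\pm w/2$ starts on one of the two rays at time $t-d$ and ends on one of them at time $t+d$. So each has action at least $|I|$. The curves $\beta\pm z/2$ are the rays themselves and satisfy Eq. (\ref{eq:almostmin}). Apply Eq. (\ref{eq:taylor}) to all four curves. The first variations cancel, and we obtain
\begin{equation}\label{eq:exchange}
(1-C\eta)\int_I|\dot z|^2\le(1+C\eta)\int_I|\dot w|^2+C\eta\,\frac{b^2}{d}.
\end{equation}
The maximum of $|z|$ is $10b$ on one half of $I$, and is $yb$ on the other half for some $y\in[0,10]$. Therefore
\[
d\int_I|\dot z|^2\ge\big(81+(y-1)_+^2\big)b^2,\qquad d\int_I|\dot w|^2\le\big(50+y^2/2\big)b^2 .
\]
The first bracket exceeds the second by at least $30$. For small $\eta$ this contradicts Eq. (\ref{eq:exchange}).
\end{proof}

If both rays are clear, the approximate Euler-Lagrange equation carries this bound on the angle to the final time.

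\begin{prop}\label{prop:spread}
Let $(\gamma,a),(\gamma',a')\in\cP(x,\rho)$ have ages $\sigma\ge\sigma'$. If both are clear at a level $E\ge\rho^2/\sigma$, then
\[
|z(\tau_*)|\le C\sqrt{E/\sigma}.
\]
In particular, any two pairs in $\cP(x,\rho)$ satisfy $|z(\tau_*)|\le C\rho/\sqrt{\sigma\sigma'}$.
\end{prop}

\begin{proof}
The last statement is the case $E=\rho^2/\sigma'$. Put $\theta=\sqrt{E/\sigma}\ge\rho/\sigma$. Since $|z|\le10$, we may assume $\theta\le c_0$. Then $\sigma\le2+2\rho$ gives $\sigma\le3$. Let $t$ be as in Proposition \ref{prop:cross}. If $\tau_*\le t+\sigma/4$, then $|z(\tau_*)|\le80\rho\le240\theta$ and we are done. Otherwise put
\[
s_k=2^k\sigma/20,\qquad r_k=5\sqrt{Es_k},\qquad I_k=\big[u(x)+s_k,\ \min\{u(x)+4s_k,\tau_*\}\big]
\]
for the finitely many $k\ge0$ with $u(x)+2s_k\le\tau_*$. We have $|z|\le80\rho$ on $I_0$. The intervals $I_k$ and $I_{k+1}$ overlap in length $2s_k$, and the last interval contains $\tau_*$. Also
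\[
r_k/s_k\le23\cdot2^{-k/2}\theta\le1/16 .
\]

The numbers $\sigma+s_k$ and $\sigma'+s_k$ lie in $[s_k,21s_k]$. It follows that $(I_k,\sigma+s_k,r_k)$ and $(I_k,\sigma'+s_k,r_k)$ are windows for the two pairs, and that Proposition \ref{prop:EL} applies to both. Denote the associated functions by $f,g,P$ and $f',g',P'$, and let $\kappa_k$ be the sum of the two quantities (\ref{eq:kappa}). Each mass occurs in the first sum of Eq. (\ref{eq:kappa}) for a bounded number of $k$, with denominator at least $e_i+E$. Its terms in the second sum add up over $k$ to at most $Cm_i/|\sigma_i|$. Hence
\[
\sum_k\kappa_k\le C\eta .
\]

On $I_k$, Eq. (\ref{eq:twopoint}) and Proposition \ref{prop:window}(i) give
\[
|W_{r_k}(\gamma)-W_{r_k}(\gamma')|\le C(f+f')|z|,\qquad |\dot P-\dot P'|\le C(g+g')|z| .
\]
Let $X=\max_k\max_{I_k}|z|/s_k$. By Proposition \ref{prop:window}(ii), $P-P'$ differs on $I_k$ by at most $C\kappa_kX$ from its initial value $Z_k$, and $|Z_k|\le C$. Subtract the two instances of Eq. (\ref{eq:approxEL}), and use Proposition \ref{prop:window}(iii) to replace $W_{r_k}(\gamma)Z_k$ by $W(\gamma)Z_k$. This yields
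\begin{equation}\label{eq:Zk}
\int_{I_k}|\dot z-W(\gamma)Z_k|\,dt\le Cs_k\big(2^{-k/2}\theta+\kappa_kX\big).
\end{equation}
Since $W\ge1/2$ and $|\int_{I_0}\dot z|\le160\rho$, we get $|Z_0|\le C(\theta+\kappa_0X)$. Comparing Eq. (\ref{eq:Zk}) on the overlaps gives
\[
|Z_{k+1}-Z_k|\le C\big(2^{-k/2}\theta+(\kappa_k+\kappa_{k+1})X\big).
\]
Thus $|Z_k|\le C(\theta+\eta X)$ for all $k$. Because $\int_{I_k}W(\gamma)\le Cs_k$, it follows that $\int_{I_k}|\dot z|\le Cs_k(\theta+\eta X)$. Summing from $I_0$ onwards gives $X\le C(\theta+\eta X)$. For small $\eta$ we conclude that $X\le C\theta$. Since $s_k\le1$, the result follows.
\end{proof}

The next proposition converts these distance bounds into volume bounds.

\begin{prop}\label{prop:volume}
Fix a ray $\gamma$ and $\theta>0$. Consider the pairs $(\gamma',a')$ that are clear at level $\theta^2$ and satisfy $|z(\tau_*)|\le\theta$. Their endpoints form a set of outer volume at most $C\theta^2$.
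\end{prop}

\begin{proof}
We may assume $\theta\le1$. Rays have bounded length, so the $C\theta$-neighborhood of a ray has volume $O(\theta^2)$. If $\tau'\le\tau$, the endpoint of $\gamma'$ is within $\theta$ of $\gamma$. The pairs with $\tau'>\tau$ belong to $\cP(\gamma(\tau),2\theta)$ and have ages in $[1/2,2]$. Fix one of them. By Proposition \ref{prop:spread}, all those that end no later than it have their endpoints in its $C\theta$-neighborhood. The result follows because outer measure is continuous along increasing sequences of sets.
\end{proof}

\subsection{Counting the exceptional rays}\label{sec:count}
We now fix $\eta$ so small that the preceding propositions hold and $2\sqrt{8\eta}\le c_0$. From here on, constants may depend on $\eta$. The idea is to measure the exceptional pairs by both their endpoint and their time $a$. A mass can affect a large volume of endpoints only when the ages at which it is met are small, and then it does so for a correspondingly short range of $a$.

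\begin{proof}[Proof of Proposition \ref{prop:shadow}]
Let $Y$ be the set of endpoints in question. For each $B\in Y$ choose a ray $\gamma$ ending at $B$ that is not a strong arc on $[3/4,\tau]$. We identify $(B,a)\in Y\times G$ with the pair $(\gamma,a)$. By Proposition \ref{prop:EL}, there is $E\le1$ such that this pair is clear at level $E$ but not at level $E/2$. We will cover $Y\times G$ by a Borel set of measure at most $CH$. Since $|G|\ge1/4$, Fubini's theorem then finishes the proof. No measurability of the choices is needed. Note that all $b_i$ and $|\sigma_i|$ are bounded by an absolute constant.

\medskip
\noindent\emph{Case 1: Eq. (\ref{eq:clear1}) fails at level $E/2$.} For these pairs,
\begin{equation}\label{eq:case1}
\sum_i\frac{m_i}{e_i+E}\ge\frac\eta2 .
\end{equation}
For each $i$ with $\sigma_i>0$, choose powers of two $\rho$ and $s$ with
\[
\rho/2<\sqrt{\sigma_i(e_i+E)}\le\rho,\qquad s/2<\sigma_i\le s .
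\]
The pair belongs to $\cP(x_i,\rho)$, and $m_i/(e_i+E)\le4m_is/\rho^2$. By Eqs. (\ref{eq:goodtime}) and (\ref{eq:clear1}), both $\sigma_i$ and $e_i+E$ are at least $m_i$. Hence $m_i\le\rho\le C$.

Now fix $i$ and $\rho$ with $\cP(x_i,\rho)$ nonempty. Let $\sigma^*\le C$ be the supremum of the ages in this set, and fix a reference pair in it of age at least $\sigma^*/2$. A member with age in $(s/2,s]$ is clear at level $2\rho^2/s$. By Proposition \ref{prop:spread}, it is within $C\rho/\sqrt{s\sigma^*}$ of the reference ray at time $\tau_*$. By Proposition \ref{prop:volume}, the endpoints of all such members lie in a Borel set $Y_{i,\rho,s}$ with
\[
|Y_{i,\rho,s}|\le\frac{C\rho^2}{s\,\sigma^*}.
\]
We take this set to be empty when there are no such members, as happens for $s\ge2\sigma^*$. Define
\[
\Phi(B,a)=\sum_i\ \sum_{m_i\le\rho\le C}\ \sum_s\frac{4m_is}{\rho^2}\,\mathbf 1\{B\in Y_{i,\rho,s}\}\,\mathbf 1\{0<t_i-a\le s\},
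\]
where $\rho$ and $s$ run over powers of two. By Eq. (\ref{eq:case1}), $\Phi\ge\eta/2$ on the pairs of Case 1. On the other hand,
\[
\iint\Phi\,dB\,da\le C\sum_im_i\sum_{m_i\le\rho\le C}\ \sum_{s<2\sigma^*}\frac{s}{\sigma^*}\le C\sum_im_i\log(e+1/m_i)=CH .
\]
So these pairs lie in a Borel set of measure at most $CH$.

\medskip
\noindent\emph{Case 2: Eq. (\ref{eq:clear2}) fails for some $E'\in[E/2,E)$.} Each such pair has a scale $s$ for which
\[
Q=\{i:\ e_i\le E,\ s\le\sigma_i\le2s\}\qquad\text{satisfies}\qquad\sum_{i\in Q}h_i\ge\frac{\eta E}2 .
\]
Define its radius to be $\rho=\sqrt{2Es}$. The pair belongs to $\cP(x_i,\rho)$ for every $i\in Q$. By Eq. (\ref{eq:goodtime}), $E\le4\eta s$, and hence $2\rho\le c_0s$.

The radii are bounded, so we can select as in Vitali's covering lemma. Go through the dyadic classes of radii in decreasing order, and at each stage add a maximal family that keeps the selected sets $Q$ pairwise disjoint. Countably many pairs are selected. Every pair $(\gamma',a')$ of Case 2, with data $Q',E',s',\rho'$, can be assigned to a selected pair $(\gamma,a)$, with data $Q,E,s,\rho$, such that $Q\cap Q'\neq\emptyset$ and $\rho'\le2\rho$.

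Take $i\in Q\cap Q'$. Both pairs lie in $\cP(x_i,2\rho)$. Label them $+$ and $-$ so that their ages satisfy $\sigma_+\ge\sigma_-$, and label their data accordingly. Then $\sigma_+\ge s$ and $E_\pm\le4\rho^2/\sigma_\pm$. We claim that in fact
\begin{equation}\label{eq:inherit}
\max\{E_+,E_-\}\le C\rho^2/\sigma_+ .
\end{equation}
Only $E_-$ needs an argument, and only if $\sigma_-<\sigma_+/20$. In that case $\sigma_+-\sigma_-=|a-a'|\le1/2$ gives $\sigma_+\le10/19$ and $t_i\le1/2+1/38$. Apply Proposition \ref{prop:cross} to the pair $+$, with radius $2\rho$. The resulting time $t$ satisfies $|t-t_i|\le4\rho$ and $t+\sigma_+/4<1\le\tau_*$. So the two rays stay within $160\rho$ of each other on $[t-\sigma_+/4,t+\sigma_+/4]$.

If $j\in Q_-$, then $|t_j-t_i|\le s_-\le\sigma_+/20$. The ray $\gamma_-$ passes within $2\rho$ of $x_j$ at a time within $4\rho$ of $t_j$, and this time lies in the interval just found. Thus, relative to the pair $+$, every $j\in Q_-$ has
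\[
b_j\le162\rho,\qquad 0.9\,\sigma_+\le\sigma_j\le1.8\,\sigma_+ .
\]
Eq. (\ref{eq:clear2}) for the pair $+$ now gives $\eta E_-/2\le\sum_{j\in Q_-}h_j\le C\eta\rho^2/\sigma_+$. This proves Eq. (\ref{eq:inherit}).

Since $\rho^2=2Es$ and $\sigma_+\ge s$, Eq. (\ref{eq:inherit}) implies $\sigma_+\le Cs$ and $E'\le CE$. In particular $|a'-a|\le Cs$, and Proposition \ref{prop:spread} gives $|z(\tau_*)|\le C\sqrt{E/s}$. By Proposition \ref{prop:volume}, the pairs assigned to $(\gamma,a)$ lie in the product of a Borel set of volume at most $CE/s$ and an interval of length $Cs$. This product has measure at most $CE\le C\sum_{i\in Q}h_i$. The selected sets $Q$ are disjoint, so the total measure is at most $CH$.
\end{proof}

\subsection{Return to the original problem}
We now magnify the original problem near a density point of the exceptional set.

\begin{prop}\label{prop:ae}
In the setting of Section 2, let $H<\infty$. For almost every $B\in\Omega$, all brachistochrones to $B$ end with a strong arc, and any two of them have a terminal arc in common.
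\end{prop}

\begin{proof}
Let $Y\subset\Omega$ be the set of endpoints of brachistochrones that do not end with a strong arc. Suppose $Y$ has positive outer volume. By Proposition \ref{prop:regular}, there is a regular point $x_0\in\Omega$ at which $Y$ has outer density one. Put $w_0=W(x_0)$. For small $\ell$, rescale by
\[
\hat x=\frac{x-x_0}{\ell},\qquad \hat W=\frac W{w_0},\qquad \hat m_i=\frac{m_i}{\ell w_0},\qquad \hat u=\frac32+\frac{\sqrt{w_0}}{\ell}\,\big(u-u(x_0)\big).
\]
Keep the masses in $D(x_0,20\ell)$. Their rescaled entropy satisfies
\[
\hat H\le\nu(D(x_0,20\ell))/(\ell w_0)\to0 .
\]
Absorb the other masses, and the constant $-U(A)$, into $\overline W$. With $\rho_i=|x_i-x_0|$, dominated convergence gives
\[
\sum_{\rho_i>20\ell}\frac{m_i}{\rho_i+20\ell}\to U(x_0),\qquad
\sum_{\rho_i>20\ell}\frac{m_i\,\ell^j}{\rho_i^{1+j}}\to0\quad(j=1,2).
\]
Hence Eq. (\ref{eq:background}) holds for small $\ell$.

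Let $\hat B\in D_{1/4}$, so that $\tau=\hat u(\hat B)\in[1,2]$. Follow any brachistochrone backwards from $\hat B$ for a rescaled time of at most $2$. As long as it stays in $D_5$, the argument for Eq. (\ref{eq:ray}) bounds the integral of its squared speed by $2(1+\eta)+C\hat H\le4$. It therefore travels less than $3$, and reaches neither $\partial D_5$ nor the point of release, which lies outside $D_5$. So its portion with $0\le\hat u\le\tau$ is a ray. By Proposition \ref{prop:shadow}, the rescaled set $Y$ has outer volume at most $C\hat H\to0$ in $D_{1/4}$. This contradicts the choice of $x_0$.

Finally, let $B\in\Omega\setminus Y$ be a point where $u$ is differentiable. Since $n$ is upper semicontinuous, $|\nabla u(B)|\le W(B)^{-1/2}$. By Eq. (\ref{eq:calibrated}), every brachistochrone to $B$ must then arrive with velocity $W(B)\nabla u(B)$. So two of them, $\gamma$ and $\gamma'$, solve Eq. (\ref{eq:system}) near the final time with the same terminal data. By Eq. (\ref{eq:twopoint}) in the limit $r\to0$, the difference of the right hand sides is at most
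\[
C\Big(1+\sum_im_i|\gamma-x_i|^{-3}+\sum_im_i|\gamma'-x_i|^{-3}\Big)\big(|\gamma-\gamma'|+|P-P'|\big),
\]
where $C$ depends on the two arcs. A short piece of a strong arc is bi-Lipschitz, so along it $\int|\gamma-x_i|^{-3}dt\le C\dist(x_i,\gamma)^{-2}$. The coefficient is therefore integrable by Eq. (\ref{eq:strong}). Gronwall's inequality shows that $\gamma=\gamma'$ near the final time.
\end{proof}

Propositions \ref{prop:exist} and \ref{prop:ae} show that (a) implies (b), (c) and the last assertion of Theorem \ref{thm:main}.

\begin{remark}\label{rem:line}
An exceptional set is unavoidable for every infinite family of masses. Place the masses densely on the segment from $(0,0,0)$ to $(1,0,0)$, and let $A=(10,0,0)$. Projection onto the axis shows that the straight path from $A$ to the origin is a brachistochrone. Its last unit of length contains no strong arc.
\end{remark}

\section{Systems of Infinite Entropy}

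\subsection{Segments of infinite speed}
When the entropy is infinite, an arbitrarily light part of the system can make the potential infinite along a whole segment. Such a segment is traversed in no time.

\begin{prop}\label{prop:wires}
Suppose $H=\infty$. Let $\Sigma_0,\Sigma_1,\dots$ be pairwise disjoint nondegenerate closed segments in a bounded set, and let $\mu_1,\mu_2,\ldots>0$. There is a placement on $\bigcup_k\Sigma_k$ such that a largest mass lies on $\Sigma_0$ and, for each $k\ge1$, the segment $\Sigma_k$ carries mass at most $\mu_k$ and $U=\infty$ on $\Sigma_k$.
\end{prop}

\begin{proof}
Order the masses so that $m_1\ge m_2\ge\cdots$. Since $h_i\le m_i\log(e+i^2)+h(i^{-2})$, we have $\sum_im_i\log i=\infty$. For $j\ge1$, let generation $j$ consist of the indices $2^j\le i<2^{j+1}$, and put $q_j=j2^jm_{2^{j+1}}$. By monotonicity, $\sum_jq_j=\infty$.

Split the generations into consecutive finite blocks, each with $\sum q_j\ge1$. Give each $k\ge1$ its own infinite collection of blocks, so far out that their total mass is at most $\mu_k$. If generation $j$ is given to $k$, divide $\Sigma_k$ into $2^j$ equal parts and put the masses of that generation at the midpoints. These positions are all distinct. Put the remaining masses, which include $m_1$, at distinct points of $\Sigma_0$.

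For any point of $\Sigma_k$, the $l$-th nearest mass of generation $j$ is within $l2^{-j}|\Sigma_k|$. So this generation contributes at least $q_j/(2|\Sigma_k|)$ to $U$ there. The sum of these contributions diverges.
\end{proof}

\subsection{Failure of existence and of strong solutions}
The following proposition completes the proof of Theorem \ref{thm:main}.

\begin{prop}
If $H=\infty$, then statements (b) and (c) of Theorem \ref{thm:main} both fail.
\end{prop}

\begin{proof}
For (b), take $A=(0,0,0)$, $B=(1,0,0)$, and
\[
\Sigma_0=[3/4,1]\times\{1\}\times\{0\},\qquad \Sigma_k=[0,1]\times\{2^{-k}\}\times\{0\}\quad(k\ge1).
\]
Let $U_0$ be the contribution to $U$ of the masses on $\Sigma_0$. Every point of $\Sigma_0$ is closer to $B$, and to $(0,y,0)$ for $0<y\le1/2$, than it is to $A$. Considering the largest mass alone, we find $c>0$ depending only on $m_1$ such that
\[
U_0(B)-U_0(A)\ge c,\qquad U_0(0,y,0)-U_0(A)\ge cy\quad(0\le y\le1/2).
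\]
Apply Proposition \ref{prop:wires} with $\mu_k=c\,4^{-k-1}$. On the plane $y=0$, the masses on $\Sigma_k$ contribute at most $c\,2^{-k}/4$ to $U$. Hence $U$ is finite on this plane, $\{U=\infty\}\subset\bigcup_k\Sigma_k$, and $W(B)\ge3c/4$. The masses on segments with $2^{-k}\ge y$ are closer to $(0,y,0)$ than to $A$, and those on the lower segments contribute at most $cy/2$ at $A$. Thus $W(0,y,0)\ge cy/2$.

Consider the path that goes from $A$ to $(0,2^{-k},0)$, then along $\Sigma_k$, and then to $B$. Its time of flight is $O(2^{-k/2})$, so $u(B)=0$. Suppose that a curve $\alpha$ from $A$ has $T[\alpha]=0$. Then $\dot\alpha=0$ at almost every time at which $U(\alpha)<\infty$. At the other times its second coordinate takes only countably many values. This coordinate therefore has zero derivative almost everywhere, and $\alpha$ stays in the plane $y=0$. There $U$ is finite, so $\alpha$ is constant. Hence no brachistochrone reaches $B$.

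For (c), let $O$ be the open unit ball and $A=(10,0,0)$. Choose pairwise disjoint segments $\Sigma_k\subset O$ whose pairs of endpoints, for $k\ge1$, are dense in $O\times O$. This is possible because a generic segment in $\R^3$ misses finitely many given ones. Apply Proposition \ref{prop:wires}. If $M$ is the total mass, then $W\ge M/2-M/9$ on the closure of $O$. Along the segment from $A$ to $(1,0,0)$ the function $W$ increases, with positive initial slope. Hence $O\subset\Omega$.

Any two points of $O$ can be joined in arbitrarily short time by way of some $\Sigma_k$, so $u$ is constant on $O$. But $u$ increases strictly along any strong arc of a brachistochrone. Therefore no brachistochrone to a point of $O$ ends with a strong arc.
\end{proof}

\section{Discussion and Conclusion}
We have shown that, for summable point masses in a bounded part of $\R^3$, finite entropy is necessary and sufficient for brachistochrones to exist for every placement. It is also necessary and sufficient for strong solutions to supply, for every placement, the last part of the optimal curve to almost every point of $\Omega$. In this almost everywhere sense, the picture of \cite{GG}, in which strong solutions branch off from singularities and fill the domain, persists even when the singularities are dense. Proposition \ref{prop:shadow} also has content for finite systems, since its constant does not depend on the number of masses.

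The theorem concerns terminal arcs. It does not say that a whole brachistochrone is unique, or that it is a finite chain of strong arcs. Remark \ref{rem:line} shows that the latter is false in general. It would be interesting to know whether it holds almost surely when masses of finite entropy are placed independently at random. The necessity of finite entropy also refers to the worst placement, and a particular system of infinite entropy may be well behaved.

Statement (c) concerns volume in $\R^3$ and says nothing about endpoints confined to a plane, where the cross section of a mass scales differently. Finally, for a continuous density $\varrho$ the natural analogue of our condition is $\int\varrho\log(e+\varrho)\,dx<\infty$. Our tidal estimate uses no cancellation, and we expect that an extension to densities would require singular integral bounds at that step.

\end{document}
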